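\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\ds}{\displaystyle}

\title{Null controllability for the singular heat equation with an arbitrary bounded memory kernel by moving controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the heat equation with an inverse-square potential, up to the Hardy constant, and a memory kernel $a(t,s,x)$ which is only bounded. We give an integral test, on the times at which a moving control region visits each part of the domain, for null controllability to hold for all such kernels. For a ball following any given path, the test is necessary and sufficient, except possibly for one value of the radius. The least distance that a small ball must travel before time $T-\varepsilon$ is of order $\log\log(1/\varepsilon)$. We also show that one sufficiently fast sweep at the end of the time interval is enough if the kernel is smooth, does not vanish at $t=s=T$ and, at the Hardy constant, has zero space gradient at the pole.
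\end{abstract}

\section{Introduction}

The subject of this paper is the null controllability of the singular heat equation with memory
\begin{equation}\label{problem}
\left\{
\begin{array}{ll}
y_t-\Delta y-\ds\frac{\mu}{|x|^2}y=\int_0^t a(t,s,x)y(s,x)\,ds+1_{\omega(t)}u, & (t,x)\in Q,\\
y(t,x)=0, & (t,x)\in(0,T)\times\partial\Omega,\\
y(0,x)=y_0(x), & x\in\Omega .
\end{array}\right.
\end{equation}
Throughout, $\Omega$ is a nonempty bounded open subset of $\R^N\setminus\{0\}$, $N\ge1$, $Q:=(0,T)\times\Omega$ and
\[
\mu\le\mu_*:=\frac{(N-2)^2}{4}.
\]
The model cases are $\Omega=(0,1)$ with $\mu\le1/4$, and a domain from which the origin has been removed. The kernel $a$ is bounded and measurable. The control region $\omega(t)\subset\Omega$ may move, and we only require $\{(t,x):x\in\omega(t)\}$ to be measurable. System \eqref{problem} is \emph{null controllable} if every $y_0\in L^2(\Omega)$ admits a control $u\in L^2(Q)$ for which $y(T)=0$.

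Memory terms describe media whose response depends on their history, as in viscoelasticity and heat conduction \cite{pruss}. In a heterogeneous or aging medium the kernel depends on $x$, or on $t$ and $s$ separately. Without memory, both model cases are null controllable from any fixed open set \cite{Erv,VanZua}. With memory this typically fails, already for $\mu=0$; see \cite{GI,HP,ZG} for convolution kernels. For smooth space-dependent kernels, Souza and Vanlaere \cite{SV} have recently proved that it fails as soon as $a(T,0,x_0)\ne0$ at one point $x_0\notin\overline\omega$.

Two remedies are known. The first keeps $\omega$ fixed and makes the memory disappear at the final time. Tao and Gao \cite{TG} for $\mu=0$, and Allal, Fragnelli and Salhi \cite{AFS} for $\Omega=(0,1)$ and $\mu\le1/4$, obtain null controllability under a hypothesis of the form
\begin{equation}\label{decay}
|a(t,s,x)|\le C\exp\big(-c\,(T-t)^{-k}\big).
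\end{equation}
This allows rough kernels, but excludes even $a\equiv1$. The second remedy is to move the control across the whole domain \cite{CRZ}. It was carried out for exponential-polynomial kernels by Chaves-Silva, Zhang and Zuazua \cite{CZZ}. For $\mu=0$ and $a=M(t-s)$ with $M$ analytic, Wang, Zhang and Zuazua \cite{WZZ} showed that the relevant condition is a uniform positive lower bound on the time that each point spends in $\omega(t)$. These results depend on the special form of the kernel. To our knowledge, \cite{AFS,TG} remain the only positive results for general kernels in \eqref{problem}; see the discussion in \cite{SV}.

We ask here which control regions allow \eqref{decay} to be dropped altogether. The answer depends only on how $\omega(t)$ behaves as $t\to T$. In order to measure also what a mild decay is worth, we fix $p\ge0$, put $q:=2p+2$, and consider all kernels such that
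\begin{equation}\label{conditiona}
|a(t,s,x)|\le C(T-t)^p \quad\text{for some } C>0.
\end{equation}
The main case is $p=0$. For a measurable set $E\subset(0,T)$ let
\begin{equation}\label{wiener}
m_E(\lambda):=\int_E e^{-\lambda\tau}\,d\tau,\qquad
W_p(E):=\int_1^\infty\frac{d\lambda}{\lambda^{q+1}\,m_E(\lambda)}\in(0,+\infty].
\end{equation}
For an open set $U\subset\R^N$, we record the times, counted backwards from $T$, at which $U$ is covered, respectively touched:
\begin{align*}
E^-(U)&:=\{\tau\in(0,T):\ |(U\cap\Omega)\setminus\omega(T-\tau)|=0\},\\
E^+(U)&:=\{\tau\in(0,T):\ |U\cap\omega(T-\tau)|>0\}.
\end{align*}
We prove that, for \eqref{problem} to be null controllable for every kernel satisfying \eqref{conditiona}, it is sufficient that
\begin{equation}\label{Wminus}
\text{each point of }\overline\Omega\text{ has an open neighbourhood }U\text{ with }W_p(E^-(U))<+\infty,
\end{equation}
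and it is necessary that
\begin{equation}\label{Wplus}
W_p(E^+(U))<+\infty\quad\text{for each nonempty open set }U\subset\Omega
\end{equation}
(Theorems \ref{suff} and \ref{nec}). For a ball moving along an arbitrary path, this decides the question for all radii but at most one (Theorem \ref{ball}).

In particular, sweeping the domain at the times $T-\exp(-2^k)$, $k\to\infty$, handles all bounded kernels, and this frequency is asymptotically optimal. On $(0,1)$, the least distance that an interval of length $2r<1$ must travel before time $T-\varepsilon$ grows at the rate $(1-2r)\log_2\log(1/\varepsilon)$; see Theorem \ref{loglog} for the precise statement. The same motion also cancels a weighted average of the past states (Theorem \ref{memtype}).

Such motions have infinite length, and this is unavoidable even for the single kernel $e^{-s/(T-t)}$ (Proposition \ref{example}). However, one sufficiently fast final sweep suffices if $a$ is regular and $a(T,T,\cdot)$ does not vanish on $\overline\Omega$; when $\mu=\mu_*$, regularity includes $\nabla_xa(t,s,0)=0$ (Theorem \ref{onesweep}). Neither analyticity nor a convolution structure is needed. As far as we know, these results are new also for $\mu=0$. As in \cite{AFS,TG}, they concern the state at time $T$, and do not assert that it stays at rest afterwards.

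From \cite{AFS,TG} we take the plan of controlling a nonhomogeneous equation first and treating the memory by a fixed point. Their Carleman estimates are replaced by a decomposition in frequency, localized in space by the finite propagation speed method of Cheeger, Gromov and Taylor \cite{CGT}. The negative results use high-frequency data placed away from the control, as in \cite{SV,WZZ}. To reach the exact condition \eqref{Wplus}, we superpose many frequencies and adapt the kernel to their sum.

Section \ref{NHE} deals with the equation without memory. Section \ref{BM} contains the results for bounded kernels, and Section \ref{RM} those for regular ones.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of the real space $L^2(\Omega)$, and use $\|\cdot\|$ for operator norms too. The positive constants $c$ and $C$ may change at each occurrence.

\section{Nonhomogeneous singular heat equation with a moving control}\label{NHE}

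We start from the problem
\begin{equation}\label{nonhom}
\left\{
\begin{array}{ll}
y_t-\Delta y-\ds\frac{\mu}{|x|^2}y=f+1_{\omega(t)}u, & (t,x)\in(T-\delta,T)\times\Omega,\\
y(t,x)=0, & (t,x)\in(T-\delta,T)\times\partial\Omega,\\
y(T-\delta,x)=y_*(x), & x\in\Omega,
\end{array}\right.
\end{equation}
with $\delta$ small. The aim is to compensate a source $f$ which need not vanish at $t=T$.

\subsection{Functional framework and well-posedness}

By Hardy's inequality, the form
\[
\mathcal E(y):=\int_\Omega\Big(|\nabla y|^2-\frac{\mu}{|x|^2}y^2\Big)dx
\]
is nonnegative on $C_c^\infty(\Omega)$. Let $A\ge0$ be the associated Friedrichs operator and $H:=D(A^{1/2})\subset H^1_{loc}(\Omega)$, with norm $\|y\|_H=\|(1+A)^{1/2}y\|$. Then $D(A)$ consists of the $y\in H$ for which the distribution $-\Delta y-\mu|x|^{-2}y$ belongs to $L^2(\Omega)$. This is the realization used in \cite{AFS,VazZua}.

We set $(\K y)(t):=\int_0^ta(t,s,\cdot)y(s)\,ds$. Solutions are understood in the sense of Duhamel's formula. Picard iteration gives a unique solution $y\in C([0,T];L^2(\Omega))$ of \eqref{problem}, and by the energy estimate it belongs to $L^2(0,T;H)$.

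Multiplication by a Lipschitz function $g$ is bounded on $H$. Indeed, we may assume $|g|\le1/2$ in $\Omega$; with $h=\sqrt{1-g^2}$ we have, for $y\in C_c^\infty(\Omega)$,
\[
\mathcal E(gy)+\mathcal E(hy)=\mathcal E(y)+\int_\Omega(|\nabla g|^2+|\nabla h|^2)y^2dx,
\]
and $\mathcal E(hy)\ge0$. The following consequences are classical \cite{CGT,Davies}.

\begin{lemma}\label{offdiag}
Let $S,S'\subset\Omega$ be measurable sets at distance at least $d>0$. Then
\begin{equation}\label{DG}
\|1_Se^{-\tau A}1_{S'}\|\le e^{-d^2/(4\tau)},\qquad\tau>0.
\end{equation}
Moreover, if $F\in C_c^\infty([0,\infty))$, $\tilde F(\nu):=F(\nu^2)$ and $k\ge2$, then
\begin{equation}\label{CGT}
\|1_SF(A)1_{S'}\|\le d^{1-k}\|\tilde F^{(k)}\|_{L^1(\R)}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\phi=\alpha\operatorname{dist}(\cdot,S')$ with $\alpha>0$, and $z(\tau)=e^{-\tau A}1_{S'}z_0$. Then
\[
\frac12\frac{d}{d\tau}\|e^\phi z\|^2=-\mathcal E(e^\phi z)+\int_\Omega|\nabla\phi|^2e^{2\phi}z^2dx\le\alpha^2\|e^\phi z\|^2 .
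\]
Hence $\|1_Sz(\tau)\|\le e^{\alpha^2\tau-\alpha d}\|z_0\|$, and \eqref{DG} follows by optimizing in $\alpha$.

For a nonnegative self-adjoint operator, the validity of \eqref{DG} for all such pairs of sets implies $1_S\cos(\sigma\sqrt A)1_{S'}=0$ for $|\sigma|<d$; see \cite[Theorem 3.4]{CS}. Let $\Psi$ be the Fourier transform of the even function $\tilde F$. Then $F(A)=\frac1{2\pi}\int_\R\Psi(\sigma)\cos(\sigma\sqrt A)\,d\sigma$ and $|\Psi(\sigma)|\le|\sigma|^{-k}\|\tilde F^{(k)}\|_{L^1}$. Integration over $|\sigma|\ge d$ gives \eqref{CGT}.
\end{proof}

Theorems \ref{memtype} and \ref{onesweep} require multipliers of $D(A)$. Fix a closed ball $\mathcal B\supset\overline\Omega$ centred at $0$ and put
\begin{equation}\label{X}
X:=C^2(\mathcal B)\ \text{ if }\mu<\mu_*,\qquad
X:=\{g\in C^2(\mathcal B):\nabla g(0)=0\}\ \text{ if }\mu=\mu_* .
\end{equation}
If $g\in X$ has no zero in $\overline\Omega$, then $1/g$ coincides on $\overline\Omega$ with an element of $X$.

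\begin{lemma}\label{mult}
{\rm(i)} If $g\in X$ and $y\in D(A)$, then $gy\in D(A)$ and
\[
\|[A,g]y\|\le C\|g\|_X\|y\|_H.
\]
{\rm(ii)} Let $y_t+Ay=f\in L^2(Q)$, $y(0)\in L^2(\Omega)$, and $Y(t):=\int_0^ty\,ds$. Then $Y\in C([0,T];D(A))$ and, for every $g\in C^1([0,T];X)$,
\[
\int_0^tg(s)y(s)\,ds=g(t)Y(t)-\int_0^tg'(s)Y(s)\,ds\in D(A).
\]
\end{lemma}
\begin{proof}
We know that $gy\in H$, and in the sense of distributions the commutator is $-2\nabla g\cdot\nabla y-(\Delta g)y$. If $\mu<\mu_*$, Hardy's inequality gives $\|\nabla y\|\le C\|y\|_H$. If $\mu=\mu_*$, then $|\nabla g|\le C\|g\|_X|x|$, while
\[
\|\nabla(|x|y)\|^2=\mathcal E(|x|y)+\mu\|y\|^2\le C\|y\|_H^2
\]
shows that $\||x|\nabla y\|\le C\|y\|_H$. This proves (i). Assertion (ii) follows from $AY(t)=y(0)-y(t)+\int_0^tf\,ds$, an integration by parts and (i).
\end{proof}

\subsection{An observability estimate for a singular problem}

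For $z\in C([0,T];L^2(\Omega))$ and $0<\delta\le T$ we set
\[
\Ob_\delta(z):=\Big(\int_0^\delta\!\!\int_{\omega(T-\tau)}z(\tau,x)^2\,dx\,d\tau\Big)^{1/2}.
\]
Since $m_E$ is nonincreasing,
\begin{equation}\label{dyadic}
\frac1{\lambda^qm_E(\lambda)}\le C\int_\lambda^{2\lambda}\frac{d\lambda'}{(\lambda')^{q+1}m_E(\lambda')}.
\end{equation}
In particular,
\begin{equation}\label{poly}
W_p(E)<+\infty\quad\Longrightarrow\quad\lim_{\lambda\to+\infty}\lambda^qm_E(\lambda)=+\infty .
\end{equation}

\begin{proposition}\label{obs}
Assume \eqref{Wminus}. There exist $C>0$ and $\delta_0\in(0,\min\{1,T\})$ such that, for all $\delta\in(0,\delta_0]$ and $z_0\in L^2(\Omega)$, the function $z(\tau)=e^{-\tau A}z_0$ satisfies
\begin{equation}\label{mainobs}
I(z):=\int_0^\delta\tau^p\|z(\tau)\|\,d\tau\le C\delta^{-1/4}\,\Ob_\delta(z).
\end{equation}
\end{proposition}
\begin{proof}
By compactness there are open sets $U_1,\dots,U_n$ with $W_p(E^-(U_i))<+\infty$, a number $d>0$ and a measurable partition $S_1,\dots,S_n$ of $\Omega$ such that $\operatorname{dist}(S_i,\Omega\setminus U_i)\ge d$. The constants below do not depend on $\delta$, $j$ or $z_0$.

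\medskip\noindent\textbf{Step 1: Decomposition in frequency.}
Set
\[
\kappa:=\frac{2q}{2q+1}\in\Big(\frac12,1\Big),\qquad\lambda_j:=2^j\delta^{-1/\kappa},\quad j\ge0,
\]
so that $\lambda_0^{-\kappa}=\delta$ and $(\delta\lambda_0)^{p+1}=\delta^{-1/4}$. Take $\phi\in C_c^\infty(-2,2)$ with $0\le\phi\le1$ and $\phi=1$ on $[-1,1]$. On $[0,\infty)$ define $\psi_0(\lambda)=\phi(\lambda/\lambda_0)$ and $\psi_j(\lambda)=\phi(\lambda/\lambda_j)-\phi(\lambda/\lambda_{j-1})$ for $j\ge1$. These functions add up to $1$. They are supported in $\Gamma_0:=[0,2\lambda_0]$ and $\Gamma_j:=[\lambda_j/2,2\lambda_j]$, and no point belongs to more than three of the $\Gamma_j$. We have
\begin{equation}\label{LP}
\begin{aligned}
I(z)&\le\delta^{p+1}\|\psi_0(A)z_0\|+C\sum_{j\ge1}\lambda_j^{-p-1}\|\psi_j(A)z_0\|\\
&\le C\delta^{-1/4}\sum_{i=1}^n\sum_{j\ge0}\lambda_j^{-q/2}\|1_{S_i}\psi_j(A)z_0\|.
\end{aligned}
\end{equation}
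We now fix $i$ and write $S=S_i$, $U=U_i$, $E=E^-(U)$, $m=m_E$.

\medskip\noindent\textbf{Step 2: A reconstruction formula.}
Let $E_j:=E\cap(\lambda_j^{-q},\lambda_j^{-\kappa})\subset(0,\delta)$ and $m_j:=m_{E_j}$. If $\delta_0$ is small, then
\[
m(4\lambda_j)-m_j(4\lambda_j)\le\lambda_j^{-q}+Te^{-4\lambda_j^{1-\kappa}}\le2\lambda_j^{-q},
\]
and $m(4\lambda_j)\ge4\lambda_j^{-q}$ by \eqref{poly}. Therefore
\begin{equation}\label{lower}
m_j(2\lambda)\ge\tfrac12m(4\lambda_j)\ge\lambda_j^{-q}\qquad\text{for }0\le\lambda\le2\lambda_j .
\end{equation}
For $\tau\in E_j$ put $F_{j,\tau}(\lambda):=\psi_j(\lambda)e^{-\tau\lambda}/m_j(2\lambda)$. The spectral theorem gives
\[
\psi_j(A)z_0=\int_{E_j}F_{j,\tau}(A)1_Uz(\tau)\,d\tau+\int_{E_j}F_{j,\tau}(A)1_{\Omega\setminus U}z(\tau)\,d\tau=:G_j+R_j .
\]

\medskip\noindent\textbf{Step 3: The observed part.}
Define
\[
o_j^2:=\int_{E\cap(0,\delta)}\|1_{\Gamma_j}(A)1_Uz(\tau)\|^2d\tau .
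\]
By the definition of $E$, we have $\sum_jo_j^2\le3\,\Ob_\delta(z)^2$. By \eqref{lower},
\[
\int_{E_j}F_{j,\tau}(\lambda)^2d\tau=\frac{\psi_j(\lambda)^2}{m_j(2\lambda)}\le\frac2{m(4\lambda_j)}.
\]
Thus, for any unit vector $v\in L^2(\Omega)$,
\[
|\langle G_j,v\rangle|\le o_j\Big(\int_{E_j}\|F_{j,\tau}(A)v\|^2d\tau\Big)^{1/2}\le o_j\Big(\frac2{m(4\lambda_j)}\Big)^{1/2}.
\]
The Cauchy--Schwarz inequality and \eqref{dyadic} now yield
\begin{equation}\label{Gj}
\sum_{j\ge0}\lambda_j^{-q/2}\|G_j\|\le C\,W_p(E)^{1/2}\,\Ob_\delta(z).
\end{equation}

\medskip\noindent\textbf{Step 4: The remainder.}
Since $E_j\subset(0,\lambda_j^{-\kappa})$, we have $|m_j^{(l)}|\le\lambda_j^{-\kappa l}m_j$ for every $l$. With \eqref{lower}, this gives $|F_{j,\tau}^{(l)}|\le C_l\lambda_j^{q-\kappa l}$ for $\tau\in E_j$. The $k$-th derivative of $\tilde F_{j,\tau}(\nu)=F_{j,\tau}(\nu^2)$ is a linear combination of the terms $\nu^{2l-k}F_{j,\tau}^{(l)}(\nu^2)$ with $k/2\le l\le k$, and it is supported in $\nu^2\le2\lambda_j$. Hence
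\[
\|\tilde F_{j,\tau}^{(k)}\|_{L^1}\le C_k\lambda_j^{q+\frac12-k(\kappa-\frac12)}.
\]
As $\kappa>1/2$, estimate \eqref{CGT} shows that $\|1_SF_{j,\tau}(A)1_{\Omega\setminus U}\|\le C_M\lambda_j^{-M}$ for every $M$. On the other hand, $\|z(\cdot)\|$ is nonincreasing, so that
\[
\|z(\tau)\|\le(p+1)\tau^{-p-1}I(z)\le C\lambda_j^{q(p+1)}I(z),\qquad\tau\in E_j .
\]
Choosing $M$ large, we get $\|1_SR_j\|\le C\lambda_j^{-1}I(z)$.

We insert this bound and \eqref{Gj} in \eqref{LP}. Since $\lambda_0^{-1}\le\delta$,
\[
I(z)\le C\delta^{-1/4}\Ob_\delta(z)+C\delta^{3/4}I(z).
\]
The last term is absorbed when $\delta_0$ is small.
\end{proof}

\subsection{Null controllability result}

For a source on $(T-\delta,T)$ let $[f]_p:=\operatorname*{ess\,sup}_t\,(T-t)^{-p}\|f(t)\|$.

\begin{theorem}\label{first}
Assume \eqref{Wminus} and let $\delta\in(0,\delta_0]$. For every $y_*\in L^2(\Omega)$ and every $f$ with $[f]_p<+\infty$ there is a control $u\in L^2((T-\delta,T)\times\Omega)$, depending linearly on $(y_*,f)$, such that the solution of \eqref{nonhom} satisfies $y(T)=0$. If $y_*=0$, then
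\begin{equation}\label{small}
\sup_t\|y(t)\|\le C_0\,\delta^{1/4}[f]_p,
\end{equation}
where $C_0$ does not depend on $\delta$ or $f$.
\end{theorem}
\begin{proof}
Let $y_T$ be the final state corresponding to $u=0$. For $z(\tau)=e^{-\tau A}z_0$, Proposition \ref{obs} gives
\begin{align*}
|\langle y_T,z_0\rangle|&\le\|y_*\|\,\|z(\delta)\|+[f]_p\,I(z)\\
&\le C\delta^{-1/4}\big(\delta^{-p-1}\|y_*\|+[f]_p\big)\Ob_\delta(z).
\end{align*}
Consider the closure in $L^2((T-\delta,T)\times\Omega)$ of the space of all functions $1_{\omega(t)}z(T-t)$. By the Riesz theorem it contains a unique $u$ such that
\[
\int_{T-\delta}^T\langle u(t),1_{\omega(t)}z(T-t)\rangle\,dt=-\langle y_T,z_0\rangle\qquad\text{for all }z_0\in L^2(\Omega).
\]
This identity means that $y(T)=0$, and $u$ is linear in the data. If $y_*=0$, then $\|u\|_{L^2}\le C\delta^{-1/4}[f]_p$ and $\|y(t)\|\le\delta^{p+1}[f]_p+\delta^{1/2}\|u\|_{L^2}$, whence \eqref{small}.
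\end{proof}

\section{Singular heat equation with bounded memory}\label{BM}

\subsection{The sufficient condition}

The small factor in \eqref{small} allows us to use the contraction principle. Given $y_*$, let $\mathcal C$ be the set of $w\in C([T-\delta,T];L^2(\Omega))$ with $w(T-\delta)=y_*$.

\begin{lemma}\label{fixed}
Assume \eqref{Wminus} and let $\delta\in(0,\delta_0]$. Let $\mathcal F$ be a map on $\mathcal C$ such that
\[
[\mathcal F(w)]_p<+\infty,\qquad[\mathcal F(w)-\mathcal F(\tilde w)]_p\le K\sup_t\|w(t)-\tilde w(t)\|
\]
for all $w,\tilde w\in\mathcal C$, where $C_0K\delta^{1/4}<1$. Then there are $y\in\mathcal C$ and $u\in L^2((T-\delta,T)\times\Omega)$ which solve \eqref{nonhom} with $f=\mathcal F(y)$, and $y(T)=0$.
\end{lemma}
\begin{proof}
Send $w\in\mathcal C$ to the controlled solution which Theorem \ref{first} associates with $(y_*,\mathcal F(w))$. By linearity and \eqref{small}, this is a contraction of $\mathcal C$.
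\end{proof}

\begin{theorem}\label{suff}
Assume that $\mu\le\mu_*$ and that \eqref{Wminus} holds. Then \eqref{problem} is null controllable for every measurable kernel satisfying \eqref{conditiona}.
\end{theorem}
\begin{proof}
Let $\bar y$ be the solution of \eqref{problem} with $u=0$, and put $y_*=\bar y(T-\delta)$. We extend each $w\in\mathcal C$ by $\bar y$ on $[0,T-\delta]$ and set $\mathcal F(w)=\K w$. By \eqref{conditiona},
\begin{equation}\label{Kbound}
[\K v]_p\le C\|v\|_{L^1(0,T;L^2(\Omega))}.
\end{equation}
So Lemma \ref{fixed} applies, with $K\le C\delta$, when $\delta$ is small. Its control, extended by zero to $(0,T-\delta)$, drives the solution of \eqref{problem} to zero.
\end{proof}

\begin{remark}
Let $p=0$. The same proof applies if $a(t,s,x)y(s,x)$ is replaced by $g(t,s,x,y(s,x))$, where $g$ is measurable and uniformly Lipschitz in its last variable, and $g(\cdot,0)$ is bounded. Applying Lemma \ref{fixed} to $y-y_1$, one also reaches every target $y_1\in D(A)$ exactly.
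\end{remark}

\subsection{The necessary condition}

After reversing time, the adjoint problem of \eqref{problem} is
\begin{equation}\label{adjoint}
z_\tau+Az=\int_0^\tau b(\tau,\sigma,\cdot)z(\sigma)\,d\sigma,\qquad z(0)=z_0,
\end{equation}
where $b(\tau,\sigma,x):=a(T-\sigma,T-\tau,x)$. Indeed, by Fubini's theorem,
\[
\langle y(T),z_0\rangle=\langle y_0,z(T)\rangle+\int_0^T\langle1_{\omega(t)}u(t),z(T-t)\rangle\,dt .
\]
By the uniform boundedness principle, null controllability therefore implies
\begin{equation}\label{nullobs}
\|z(T)\|\le C\,\Ob_T(z)\qquad\text{for all solutions of \eqref{adjoint}}.
\end{equation}

We shall test \eqref{nullobs} with the following functions. Given a nonempty open set $U\subset\Omega$, fix $\chi\in C_c^\infty(U)$ with $\chi\ge0$ and $\|\chi\|^2=2$. From now on, for $j\ge1$,
\[
\lambda_j:=4^j,\qquad w_j(x):=\chi(x)\cos(2^jx_1),\qquad v_j:=1_{[\lambda_j/2,\,2\lambda_j)}(A)\,w_j .
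\]
The $v_j$ belong to mutually orthogonal spectral subspaces of $A$.

\begin{lemma}\label{packets}
One has $\|v_j\|\to1$ and, for every $M$,
\[
\|w_j-v_j\|+\sup_{\tau\ge0}\|1_{\Omega\setminus U}e^{-\tau A}v_j\|\le C_M\lambda_j^{-M}.
\]
\end{lemma}
\begin{proof}
The potential is smooth on the support of $\chi$, and
\[
(A-\lambda_j)^k\big(e^{i2^jx_1}\chi\big)=e^{i2^jx_1}\big(A-2^{j+1}i\,\partial_{x_1}\big)^k\chi .
\]
Hence $\|w_j-v_j\|\le(2/\lambda_j)^k\|(A-\lambda_j)^kw_j\|\le C_k\lambda_j^{-k/2}$ for every $k$. Also $\|w_j\|\to1$, by the Riemann--Lebesgue lemma. For $\tau\le\lambda_j^{-1/2}$, the remaining bound follows from \eqref{DG} applied to $w_j$. For $\tau\ge\lambda_j^{-1/2}$, it follows from $\|e^{-\tau A}v_j\|\le Ce^{-\tau\lambda_j/2}$.
\end{proof}

\begin{theorem}\label{nec}
Assume that $\mu\le\mu_*$ and that \eqref{Wplus} fails. Then there is a measurable kernel with $|a(t,s,x)|\le(T-t)^p$ for which \eqref{problem} is not null controllable.
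\end{theorem}
\begin{proof}
Let $U\subset\Omega$ be a nonempty open set such that $E:=E^+(U)$ has $W_p(E)=+\infty$. Write $m=m_E$.

\medskip\noindent\textbf{Step 1: Almost invisible solutions without memory.}
Put
\[
\alpha_j:=\frac1{1+\lambda_j^qm(\lambda_j)}\in(0,1].
\]
The part of the integral \eqref{wiener} over $(\lambda_j/4,\lambda_j)$ is at most $C/(\lambda_j^qm(\lambda_j))$. It follows that $\sum_j\alpha_j=+\infty$. For each large $n$ choose $n'$ with $S_n:=\sum_{j=n}^{n'}\alpha_j\ge n$, and define
\[
z^n(\tau):=\frac1{S_n}\sum_{j=n}^{n'}\alpha_j\lambda_j^{p+1}e^{-\tau A}v_j .
\]
First,
\begin{equation}\label{z1}
\|z^n(\tau)\|\le\frac Cn\sum_{j}\lambda_j^{p+1}e^{-\tau\lambda_j/2}\le\frac Cn\,\tau^{-p-1}.
\end{equation}
Next, by orthogonality,
\[
\int_E\|z^n\|^2d\tau\le\frac C{S_n^2}\sum_{j=n}^{n'}\alpha_j^2\lambda_j^qm(\lambda_j)\le\frac C{S_n}.
\]
For $\tau\notin E$ the set $\omega(T-\tau)$ is essentially contained in $\Omega\setminus U$, and $\|1_{\Omega\setminus U}z^n(\tau)\|\le C/n$ by Lemma \ref{packets}. Thus
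\begin{equation}\label{z2}
\Ob_T(z^n)\le Cn^{-1/2}.
\end{equation}
Finally, let $n\le j\le n'$ and $\tau\in(1/\lambda_j,2/\lambda_j)$. Since $|w_j|\le\chi$,
\begin{align*}
\int_\Omega\chi|z^n(\tau)|\,dx&\ge\langle z^n(\tau),v_j\rangle-\|z^n(\tau)\|\,\|w_j-v_j\|\\
&\ge\lambda_j^{p+1}\Big(c\,\frac{\alpha_j}{S_n}-\frac Cn\|w_j-v_j\|\Big).
\end{align*}
These time intervals are disjoint. Summing over them, we find $c_0>0$ such that, for all large $n$,
\begin{equation}\label{z3}
\int_0^{T/2}\tau^p\int_\Omega\chi|z^n|\,dx\,d\tau\ge c_0 .
\end{equation}

\medskip\noindent\textbf{Step 2: Construction of the kernel.}
Let $\varepsilon_k:=T/(2k)$ and $\eta_1:=T/2$. Given $\eta_k$, we use \eqref{z1} and \eqref{z2} to select one of the $z^n$, denoted by $\zeta_k$, which satisfies \eqref{z3} and
\[
\Ob_T(\zeta_k)+\|\zeta_k(T)\|+\int_{\eta_k}^T\tau^p\|\zeta_k\|\,d\tau\le\varepsilon_k^2 .
\]
Then we choose $\eta_{k+1}\in(0,\eta_k/2)$ with $\int_0^{\eta_{k+1}}\tau^p\|\zeta_k\|\,d\tau\le\varepsilon_k^2$. Set
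\[
b(\tau,\sigma,x):=\sigma^p\sum_{k\ge1}1_{(T-\varepsilon_k,T)}(\tau)\,1_{(\eta_{k+1},\eta_k)}(\sigma)\operatorname{sign}\zeta_k(\sigma,x).
\]
We have $|b|\le\sigma^p$, which is the required bound on $a$.

\medskip\noindent\textbf{Step 3: Failure of observability.}
Let $z$ solve \eqref{adjoint} with $z_0=\zeta_k(0)$. Since $b$ vanishes unless $\sigma<T/2<\tau$, we have $z=\zeta_k$ on $[0,T/2]$. Up to an error of norm at most $2\varepsilon_k^2$, the right-hand side of \eqref{adjoint} is therefore $1_{(T-\varepsilon_k,T)}(\tau)f_k$, where
\[
f_k:=\int_{\eta_{k+1}}^{\eta_k}\sigma^p|\zeta_k(\sigma)|\,d\sigma .
\]
Consequently,
\[
\sup_\tau\|z-\zeta_k-Z_k\|\le2T\varepsilon_k^2,\qquad Z_k(\tau):=\int_0^{(\tau-T+\varepsilon_k)_+}e^{-\sigma A}f_k\,d\sigma .
\]
By the spectral theorem, $\|Z_k(\tau)\|\le\|Z_k(T)\|$. Moreover, $\int_0^\varepsilon e^{-\sigma\lambda}d\sigma\ge\varepsilon/(1+\varepsilon\lambda)$, and $\langle f_k,\chi\rangle\ge c_0-C\varepsilon_k^2$ by \eqref{z3}. Hence, for large $k$,
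\[
\|Z_k(T)\|\ge\varepsilon_k\|(1+TA)^{-1}f_k\|\ge\varepsilon_k\frac{\langle f_k,\chi\rangle}{\|(1+TA)\chi\|}\ge c\,\varepsilon_k .
\]
As $Z_k$ vanishes before $T-\varepsilon_k$, we conclude that
\[
\|z(T)\|\ge\|Z_k(T)\|-C\varepsilon_k^2,\qquad\Ob_T(z)\le\varepsilon_k^{1/2}\|Z_k(T)\|+C\varepsilon_k^2 .
\]
So $\Ob_T(z)/\|z(T)\|\to0$ as $k\to\infty$, and \eqref{nullobs} fails.
\end{proof}

\subsection{Control by a moving ball}

We now take
\begin{equation}\label{omega}
\omega(t)=\Omega\cap B(\xi(t),r),
\end{equation}
where $\xi:[0,T)\to\R^N$ is measurable and $r>0$. The pair $(\xi,r)$ is called \emph{$p$-universal} if \eqref{problem} is null controllable for all kernels satisfying \eqref{conditiona}. Put
\[
E(x,r):=\{\tau\in(0,T):|\xi(T-\tau)-x|<r\}
\]
and, with $\inf\emptyset=+\infty$,
\[
r_*:=\sup_{x\in\overline\Omega}\ \inf\{r>0:W_p(E(x,r))<+\infty\}.
\]

\begin{theorem}\label{ball}
Assume that $\mu\le\mu_*$. The pair $(\xi,r)$ is $p$-universal if $r>r_*$, and it is not $p$-universal if $r<r_*$.
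\end{theorem}
\begin{proof}
Note that $W_p(E)$ does not increase when $E$ grows. If $r_*<r'<r$, then for each $x\in\overline\Omega$ the ball $U=B(x,r-r')$ satisfies $E^-(U)\supset E(x,r')$, and Theorem \ref{suff} applies. If $r<r_*$, there are $x\in\overline\Omega$ and $r'>r$ with $W_p(E(x,r'))=+\infty$. The set $U=\Omega\cap B(x,r'-r)$ satisfies $E^+(U)\subset E(x,r')$, and Theorem \ref{nec} applies.
\end{proof}

A Lipschitz curve $\gamma:[0,1]\to\R^N$ is \emph{$r$-covering} if the balls $B(\gamma(\sigma),r)$ cover $\overline\Omega$. By compactness, there are then finitely many open sets $U_i$ covering $\overline\Omega$ and nonempty open intervals $J_i\subset(0,1)$ such that
\begin{equation}\label{boxes}
U_i\subset B(\gamma(\sigma),r)\qquad\text{for }\sigma\in J_i .
\end{equation}
We fix $\chi_i\in C_c^\infty(U_i)$ with $\sum_i\chi_i=1$ on $\overline\Omega$. They can be taken constant near $0$, so that $\chi_i\in X$.

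Let $\mathcal L(r)$ be the infimum of the lengths of the $r$-covering curves. It is a nonincreasing function, and its right limit satisfies $\mathcal L(r+)\ge\operatorname{diam}\Omega-2r$. For $\Omega=(0,1)$ and $r<1/2$, we have $\mathcal L(r)=1-2r$. When $\xi$ is continuous, $L(\varepsilon)$ denotes its length on $[0,T-\varepsilon]$.

\begin{theorem}\label{loglog}
Assume that $\mu\le\mu_*$, and recall that $q=2p+2$.

{\rm(i)} Let $\gamma$ be $r$-covering and $\tau_k:=\exp(-q^k)$. Suppose that, for all large $k$, $\xi$ runs through $\gamma$ during $[T-2\tau_k,T-\tau_k]$, with an affine change of parameter and in alternating directions, and that $\xi$ is continuous and otherwise at rest. Then $(\xi,r)$ is $p$-universal, and
\[
L(\varepsilon)=\operatorname{length}(\gamma)\,\log_q\log(1/\varepsilon)+O(1).
\]

{\rm(ii)} If $\xi$ is continuous on $[0,T)$ and $(\xi,r)$ is $p$-universal, then
\[
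\liminf_{\varepsilon\to0}\frac{L(\varepsilon)}{\log_q\log(1/\varepsilon)}\ge\mathcal L(r+).
\]
Thus, if $\mathcal L$ is continuous at $r$, the infimum of this lower limit over all such paths is $\mathcal L(r)$.
\end{theorem}
\begin{proof}
(i) By \eqref{boxes}, the set $E=E^-(U_i)$ contains an interval of length $c\tau_k$ inside $(\tau_k,2\tau_k)$. So $m_E(\lambda)\ge c\tau_ke^{-2\lambda\tau_k}$ for all large $k$. Let $\Lambda_k:=q^k/(4\tau_k)$. The quantity $e^{2\lambda\tau_k}$ is at most $e^2$ for $\lambda\le1/\tau_k$, and at most $\tau_k^{-1/2}$ for $\lambda\le\Lambda_k$. Since $\tau_k=\tau_{k-1}^q$ and $q\ge2$,
\[
\int_{\Lambda_{k-1}}^{\Lambda_k}\frac{d\lambda}{\lambda^{q+1}m_E(\lambda)}\le\frac C{\tau_k\Lambda_{k-1}^q}+C\tau_k^{q-3/2}\le Cq^{-qk}+C\tau_k^{1/2}.
\]
This is summable, so \eqref{Wminus} holds. The formula for $L(\varepsilon)$ follows by counting the $k$ with $\tau_k\ge\varepsilon$.

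(ii) Let $q'>q$. If $W_p(E)<+\infty$, then $E$ meets $(\tau^{q'},\tau)$ for every small $\tau$. Otherwise, for arbitrarily small $\tau$ and $\lambda=\tau^{-q'/q}$, we would have
\[
\lambda^qm_E(\lambda)\le\lambda^q\big(\tau^{q'}+Te^{-\lambda\tau}\big)=1+o(1),
\]
against \eqref{poly}.

Cover $\overline\Omega$ by finitely many balls $B(x_i,\eta)$ with $x_i\in\Omega$. By Theorem \ref{nec}, the previous observation applies to each $E^+(\Omega\cap B(x_i,\eta))$. Hence, for $\tau$ small, the restriction of $\xi$ to $[T-\tau,T-\tau^{q'}]$ passes at distance less than $r+2\eta$ from every point of $\overline\Omega$. Its length is then at least $\mathcal L(r+2\eta)$. The interval $[0,T-\varepsilon]$ contains $\log_{q'}\log(1/\varepsilon)+O(1)$ consecutive intervals of this kind. We let $\varepsilon\to0$, and then $q'\to q$ and $\eta\to0$.
\end{proof}

Memory-type null controllability, introduced in \cite{CZZ}, asks that a weighted average of the past vanish together with $y(T)$. The same motion achieves it.

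\begin{theorem}\label{memtype}
Assume that $\mu\le\mu_*$, that $a$ satisfies \eqref{conditiona} and that $\xi$ is as in Theorem \ref{loglog}{\rm(i)}. Let $\tilde a(s,x)=(T-s)^\ell g(s,x)$, where $\ell\ge0$ is an integer, $g\in C^1([0,T];X)$ and $g(T,\cdot)$ has no zero in $\overline\Omega$. Then for every $y_0\in L^2(\Omega)$ there is $u\in L^2(Q)$ such that the solution of \eqref{problem} satisfies
\[
y(T)=0\qquad\text{and}\qquad\int_0^T\tilde a(s,\cdot)y(s)\,ds=0 .
\]
\end{theorem}
\begin{proof}
Take $\delta=2\tau_k$ with $k$ large. By \eqref{boxes}, there are nonnegative $\theta_i\in C_c^\infty(T-\delta,T-\delta/2)$ with integral $1$ such that $U_i\cap\Omega\subset\omega(t)$ on the support of $\theta_i$. The functions $g_i:=\int\tilde a(s,\cdot)\theta_i(s)\,ds$ belong to $X$, and $|g_i|\ge c\delta^\ell$ on $\overline\Omega$. For $w\in\mathcal C$, extended as in the proof of Theorem \ref{suff}, let
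\[
(Pw)(t):=-\sum_i\theta_i(t)\,\frac{\chi_i}{g_i}\int_0^T\tilde a(s,\cdot)w(s)\,ds .
\]
Then $\int_0^T\tilde a\,(w+Pw)\,ds=0$. Two elements $w,\tilde w$ of $\mathcal C$ agree on $[0,T-\delta]$, so that
\[
\|Pw-P\tilde w\|_{L^1(0,T;L^2(\Omega))}\le C\delta\sup_t\|w(t)-\tilde w(t)\|.
\]
In view of \eqref{Kbound}, Lemma \ref{fixed} applies to $\mathcal F(w)=\K(w+Pw)$. As $\K Pw$ vanishes before $T-\delta$, we obtain $w$ and $v\in L^2(Q)$ with
\[
w_t+Aw=\K(w+Pw)+1_{\omega(t)}v\ \text{ in }Q,\qquad w(0)=y_0,\quad w(T)=0 .
\]
By Lemma \ref{mult}, $Pw\in C^1([0,T];D(A))$. Since $A$ is a differential operator, $(\partial_t+A)Pw$ vanishes outside the control region. The pair $y=w+Pw$, $u=v+(\partial_t+A)Pw$ has the required properties.
\end{proof}

\begin{remark}
If $M\not\equiv0$ is analytic on $[0,T]$, Theorem \ref{memtype} with $p=0$ applies to $a=M(t-s)$ and $\tilde a=M(T-s)$. This gives one answer to Problem (P) of L\"u, Zhang and Zuazua \cite{LZZ}, by means of a support whose speed is unbounded. It does not settle that problem for supports of bounded speed.
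\end{remark}

\section{Singular heat equation with regular memory}\label{RM}

When the kernel does not vanish at $t=s=T$, the memory can be put to use. A pulse of the state, created and removed inside the control region, continues to act as a source after the ball has left. One sweep thus leaves behind a source on all of $\Omega$, which we are free to choose. The space $D(A^2)$ below is the one found in \cite{WZZ} for analytic convolution kernels; see also \cite{SV}.

\begin{theorem}\label{onesweep}
Assume that $\mu\le\mu_*$, that $a\in C^2([0,T]^2;X)$ with $X$ as in \eqref{X}, and that $\beta:=a(T,T,\cdot)$ has no zero in $\overline\Omega$. Let $\gamma$ be $r$-covering. There is $\delta_1\in(0,T)$, depending in particular on $a$, with the following property. If $0<\delta\le\delta_1$ and $\omega(t)$ is given by \eqref{omega} with
\[
\xi(t)=\gamma\big((T-t)/\delta\big)\qquad\text{for }T-\delta\le t<T,
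\]
then for all $y_0\in L^2(\Omega)$ and $y_1\in D(A^2)$ there is $u\in L^2(Q)$, vanishing before $T-\delta$, such that the solution of \eqref{problem} satisfies $y(T)=y_1$. In particular, \eqref{problem} is null controllable.
\end{theorem}
\begin{proof}
For $F\in C^1([t_0,T];D(A))$, an integration by parts gives
\begin{equation}\label{ibp}
A\int_{t_0}^Te^{-(T-t)A}F\,dt=F(T)-e^{-(T-t_0)A}F(t_0)-\int_{t_0}^Te^{-(T-t)A}F'\,dt .
\end{equation}
In particular, the integral on the left belongs to $D(A^2)$.

\medskip\noindent\textbf{Step 1: The free solution.}
Let $\bar y$ solve \eqref{problem} with $u=0$, and let $F=\K\bar y$. Lemma \ref{mult}(ii) with $g=a(t,\cdot)$ shows that $F\in C([0,T];D(A))$. Hence $\bar y\in C((0,T];D(A))$. The same lemma with $g=a_t(t,\cdot)$ shows that
\[
F'(t)=a(t,t)\bar y(t)+\int_0^ta_t(t,s)\bar y(s)\,ds
\]
is continuous on $(0,T]$ with values in $D(A)$. By \eqref{ibp} with $t_0=T/2$, we get $\bar y(T)\in D(A^2)$. By linearity, we may now assume $y_0=0$.

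\medskip\noindent\textbf{Step 2: Commutators.}
Let $\delta\le1$ and $A_\delta:=A+\delta^{-1}$. Since $\|v\|_H\le\delta^{1/2}\|A_\delta v\|$, Lemma \ref{mult}(i) gives
\begin{equation}\label{comm}
\|A_\delta gA_\delta^{-1}-g\|=\|[A,g]A_\delta^{-1}\|\le C\delta^{1/2}\|g\|_X,\qquad g\in X .
\end{equation}
So multiplication by $g$ is bounded for the norm $\|A_\delta\cdot\|$, uniformly in $\delta$. Moreover, if $\Phi$ is continuous on $[0,\infty)$ and has a finite limit at infinity, then
\begin{equation}\label{SW}
\lim_{\delta\to0}\big\|[\Phi(\delta A),A_\delta gA_\delta^{-1}]\big\|=0 .
\end{equation}
Indeed, by \eqref{comm} we may replace $A_\delta gA_\delta^{-1}$ by $g$. For $\Phi(\lambda)=(1+\lambda)^{-1}$ the commutator is then $-(1+\delta A)^{-1}[A,g]A_\delta^{-1}$, which tends to zero. The property passes to polynomials in $(1+\lambda)^{-1}$, and to their uniform limits.

\medskip\noindent\textbf{Step 3: The control.}
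With the notation of \eqref{boxes}, choose nonnegative $\vartheta_i\in C_c^\infty(J_i)$ with integral $1$. Put $\theta_i(t):=\delta^{-1}\vartheta_i((T-t)/\delta)$ and
\[
\Phi_i(\lambda):=(1+\lambda)\int_0^1\vartheta_i(\sigma)\int_0^\sigma e^{-\rho\lambda}\,d\rho\,d\sigma .
\]
Each $\Phi_i$ is continuous and positive on $[0,\infty)$ and tends to $1$ at infinity, so $1/\Phi_i$ is bounded. For $h\in D(A)$ define
\[
h_i:=\Phi_i(\delta A)^{-1}h,\qquad P(t):=\sum_i\theta_i(t)\frac{\chi_i}{\beta}h_i,\qquad u:=P_t+AP .
\]
Then $u\in L^2(Q)$ vanishes before $T-\delta$ and outside the control region. The corresponding state is $y=P+w$, where $w=0$ on $[0,T-\delta]$ and
\[
w_t+Aw=F:=\K(P+w).
\]
In particular, $y(T)=w(T)$. Picard iteration in $D(A)$ shows that $w\in C([0,T];D(A))$.

\medskip\noindent\textbf{Step 4: The final state.}
Write $|v|_\delta:=\int_{T-\delta}^T\|A_\delta v(t)\|\,dt$. By \eqref{comm},
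\[
|P|_\delta\le C\|A_\delta h\|,\qquad|w|_\delta\le C\delta^2|P+w|_\delta .
\]
Thus $|w|_\delta\le C\delta^2\|A_\delta h\|$ for small $\delta$. Let $F_0(t):=\beta\int_{T-\delta}^tP\,ds$. From
\[
(F-F_0)'=\big(a(t,t)-\beta\big)P+a(t,t)w+\int_{T-\delta}^ta_t(t,s)(P+w)(s)\,ds
\]
we deduce $|(F-F_0)'|_\delta\le C\delta\|A_\delta h\|$. As $F-F_0$ vanishes at $T-\delta$, identity \eqref{ibp} yields
\[
\Big\|A_\delta^2\int_{T-\delta}^Te^{-(T-t)A}(F-F_0)\,dt\Big\|\le3\,|(F-F_0)'|_\delta\le C\delta\|A_\delta h\|.
\]
For the main term, Fubini's theorem and $\sum_i\chi_i=1$ give
\[
A_\delta\int_{T-\delta}^Te^{-(T-t)A}F_0\,dt=\sum_i\Phi_i(\delta A)\chi_ih_i=h+\sum_i[\Phi_i(\delta A),\chi_i]h_i .
\]
Since $A_\delta[\Phi_i(\delta A),\chi_i]h_i=[\Phi_i(\delta A),A_\delta\chi_iA_\delta^{-1}]A_\delta h_i$, it follows from \eqref{SW} that, for all small $\delta$,
\[
\big\|A_\delta\big(A_\delta y(T)-h\big)\big\|\le\tfrac12\|A_\delta h\|\qquad\text{for every }h\in D(A).
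\]
The linear map $h\mapsto A_\delta y(T)$ is therefore invertible on $D(A)$. Hence $y(T)$ takes every value in $D(A^2)$.
\end{proof}

The assumption on $a(T,T,\cdot)$ cannot simply be omitted, even for regular nonnegative kernels independent of $x$.

\begin{proposition}\label{example}
Assume that $\mu\le\mu_*$, $p\ge0$ and
\[
a(t,s,x)=(T-t)^p\,e^{-s/(T-t)}.
\]
If a nonempty open set $U\subset\Omega$ is disjoint from $\omega(t)$ for all $t$ close to $T$, then \eqref{problem} is not null controllable. This applies to \eqref{omega} whenever $\xi$ has finite length and $2r<\operatorname{diam}\Omega$.
\end{proposition}
\begin{proof}
Here $b(\tau,\sigma)=\sigma^pe^{-(T-\tau)/\sigma}$. The solution of \eqref{adjoint} is $z(\tau)=e^{-\tau A}z_0+\rho(\tau,A)z_0$, where $\rho(0,\lambda)=0$ and
\[
\rho_\tau+\lambda\rho=\int_0^\tau b(\tau,\sigma)\big(e^{-\lambda\sigma}+\rho(\sigma,\lambda)\big)d\sigma .
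\]
Since $b\ge0$, also $\rho\ge0$. Keeping only the region $T-\tau<1/\lambda<\sigma<2/\lambda$ in Duhamel's formula, we obtain $\rho(T,\lambda)\ge e^{-4}\lambda^{-p-2}$ for large $\lambda$. By the inequalities of Young and Minkowski,
\[
\lambda\|\rho(\cdot,\lambda)\|_{L^2(0,T)}\le\int_0^T\sigma^{p+1/2}e^{-\lambda\sigma}d\sigma+C\|\rho(\cdot,\lambda)\|_{L^2(0,T)}.
\]
So $\|\rho(\cdot,\lambda)\|_{L^2(0,T)}\le C\lambda^{-p-5/2}$ for large $\lambda$.

Now take $z_0=v_j$. By Lemma \ref{packets} and the assumption on $U$, the quantity $\Ob_T(e^{-\tau A}v_j)$ decays faster than any power of $\lambda_j$. Therefore $\|z(T)\|\ge c\lambda_j^{-p-2}$ and $\Ob_T(z)\le C\lambda_j^{-p-5/2}$, so that \eqref{nullobs} fails.

For the last assertion, a path of finite length has a limit at $T$, and the closed ball of radius $r$ around that limit does not contain $\Omega$.
\end{proof}

For $p>2$ this kernel is of class $C^2$ on $[0,T]^2$, so it meets the regularity requirement of Theorem \ref{onesweep}. It cannot be handled by any motion of finite length of a ball with $2r<\operatorname{diam}\Omega$, whereas the motion of Theorem \ref{loglog}(i) gives null controllability.

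\begin{thebibliography}{99}

\bibitem{AFS} B. Allal, G. Fragnelli, J. Salhi, {\it Null controllability for the singular heat equation with a memory term}, arXiv:2005.04442.

\bibitem{CRZ} F. W. Chaves-Silva, L. Rosier, E. Zuazua, {\it Null controllability of a system of viscoelasticity with a moving control}, J. Math. Pures Appl., \textbf{101} (2014), 198--222.

\bibitem{CZZ} F. W. Chaves-Silva, X. Zhang, E. Zuazua, {\it Controllability of evolution equations with memory}, SIAM J. Control Optim., \textbf{55} (2017), 2437--2459.

\bibitem{CGT} J. Cheeger, M. Gromov, M. Taylor, {\it Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds}, J. Differential Geom., \textbf{17} (1982), 15--53.

\bibitem{CS} T. Coulhon, A. Sikora, {\it Gaussian heat kernel upper bounds via the Phragm\'en--Lindel\"of theorem}, Proc. Lond. Math. Soc., \textbf{96} (2008), 507--544.

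\bibitem{Davies} E. B. Davies, {\it Heat kernel bounds, conservation of probability and the Feller property}, J. Anal. Math., \textbf{58} (1992), 99--119.

\bibitem{Erv} S. Ervedoza, {\it Control and stabilization properties for a singular heat equation with an inverse-square potential}, Comm. Partial Differential Equations, \textbf{33} (2008), 1996--2019.

\bibitem{GI} S. Guerrero, O. Yu. Imanuvilov, {\it Remarks on non controllability of the heat equation with memory}, ESAIM Control Optim. Calc. Var., \textbf{19} (2013), 288--300.

\bibitem{HP} A. Halanay, L. Pandolfi, {\it Approximate controllability and lack of controllability to zero of the heat equation with memory}, J. Math. Anal. Appl., \textbf{425} (2015), 194--211.

\bibitem{LZZ} Q. L\"u, X. Zhang, E. Zuazua, {\it Null control of heat equations with analytic memory kernels}, arXiv:2511.02170.

\bibitem{pruss} J. Pr\"uss, {\it Evolutionary Integral Equations and Applications}, Monographs in Mathematics \textbf{87}, Birkh\"auser, Basel, 1993.

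\bibitem{SV} D. A. Souza, R. Vanlaere, {\it Lack of null-controllability and of regularizing effect for the heat equation with space-dependent memory}, arXiv:2612.26463.

\bibitem{TG} Q. Tao, H. Gao, {\it On the null controllability of heat equation with memory}, J. Math. Anal. Appl., \textbf{440} (2016), 1--13.

\bibitem{VanZua} J. Vancostenoble, E. Zuazua, {\it Null controllability for the heat equation with singular inverse-square potentials}, J. Funct. Anal., \textbf{254} (2008), 1864--1902.

\bibitem{VazZua} J. L. Vazquez, E. Zuazua, {\it The Hardy inequality and the asymptotic behaviour of the heat equation with an inverse-square potential}, J. Funct. Anal., \textbf{173} (2000), 103--153.

\bibitem{WZZ} G. Wang, Y. Zhang, E. Zuazua, {\it Observability for heat equations with time-dependent analytic memory}, arXiv:2101.10615.

\bibitem{ZG} X. Zhou, H. Gao, {\it Interior approximate and null controllability of the heat equation with memory}, Comput. Math. Appl., \textbf{67} (2014), 602--613.

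\end{thebibliography}
\end{document}
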